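# Potential surfaces without spurious memories: A proof by the second-derivative test

Claude

*Autonomous unpublished manuscript*

Dembo and Zeitouni determined all linear, Euclidean-invariant rules for storing memories in a potential surface that never create a spurious minimum. Their proof applies the maximum principle twice, once to the potential of a uniformly charged sphere. We prove the full theorem from one Hessian formula and the second-derivative test. The charged sphere is replaced by $2N$ equal point memories, where $N$ is the dimension, so the characterization holds even when only finite sets of memories are allowed. We also give a short proof of their error-correction theorem on the hypercube, under a weaker hypothesis.

## I. INTRODUCTION

In Hopfield's associative memory (Ref. 1), recall is descent on an energy surface, and it may end at a minimum that was never stored. Dembo and Zeitouni (Ref. 2; see also Refs. 3 and 4) asked which surfaces are free of this defect, wherever the memories are placed. Their main result, Theorem 1 of Ref. 2, answers with a differential inequality. Our purpose is to simplify its proof.

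The only earlier proof of the equivalence known to us is that of Ref. 2. The following ideas used below are not new.

(a) The reduction to radial kernels is from Ref. 2. So is the plan of surrounding a point by memories at a distance where the inequality fails.

(b) The absence of stable equilibria for Coulomb forces is Earnshaw's theorem (Ref. 5; cf. Ref. 6 for its use in neural networks). The perturbation by which we handle degenerate minima is the textbook device behind the weak maximum principle (cf. Ref. 7).

(c) At the center of a sufficiently symmetric configuration, a sum of radial potentials has a scalar Hessian. This is familiar from the Einstein model of a cubic crystal. Bachoc, Moustrou, Vallentin, and Zimmermann state it for spherical 2-designs [Ref. 8, Eq. (1)] and use it to find minima of Gaussian lattice sums. Symmetric configurations also produce extra modes of Gaussian mixtures (Ref. 9).

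Our observation is that the simplest case of (c) gives the necessity of the inequality at once.

We now describe the model. The state $x\in\mathbb R^N$, $N\ge1$, evolves by

$$\dot x=-\nabla V(x). \tag{1}$$

A memory has a location $y\in\mathbb R^N$ and a type $\alpha$ in a measurable space $A$. A collection of memories is a nonnegative measure $\mu$ on $\mathbb R^N\times A$. An isometry $g$ of $\mathbb R^N$ moves the locations and produces a measure $g\mu$. The family $M$ of allowed measures is closed under this operation and contains the finite sums of point masses. The memory-free region of $\mu$ is the open set

$$D=\{x:\ \mu(U\times A)=0\text{ for some neighborhood }U\text{ of }x\}.$$

A storage rule assigns a potential $V=V_\mu$ to each $\mu\in M$. The axioms of Ref. 2 are as follows.

A(i) *Invariance.* $V_{g\mu}(gx)=V_\mu(x)$ for every isometry $g$.

A(ii) *Linearity.* For a kernel $f$ independent of $\mu$,

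$$V_\mu(x)=\int f(x,y,\alpha)\,\mu(dy,d\alpha). \tag{2}$$

A(iii) *No spurious memories.* $V_\mu$ has no strict local minimum in $D$.

We keep the standing regularity assumptions of Ref. 2. For $x\ne y$, the kernel is finite and twice continuously differentiable in $x$. On $D$, the potential is twice continuously differentiable and may be differentiated twice under the integral sign. The kernel may be infinite at $x=y$.

The following theorem is proved in the Appendix.

**Theorem 1** (Dembo and Zeitouni). *A storage rule satisfies (i)–(iii) for every $\mu\in M$ if and only if*

$$V_\mu(x)=\int f_\alpha(\|x-y\|^2)\,\mu(dy,d\alpha), \tag{3}$$

*where, for all $\alpha\in A$ and $d>0$,*

$$L_\alpha(d)\doteq d\,f_\alpha''(d)+\frac N2 f_\alpha'(d)\le0. \tag{4}$$

*Remarks.* (1) If (4) is always strict and $\mu\neq0$, then $V_\mu$ has no local minimum in $D$, strict or not.

(2) If (4) is always an equality, then $V_\mu$ has no strict local maximum in $D$ either.

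(3) Nonnegativity of $\mu$ is used tacitly in Ref. 2. If masses of both signs are allowed, the theorem holds with equality in (4).

(4) In the usual terminology, (4) says that the kernel is superharmonic away from its center. Reference 2 calls this property subharmonic.

Section II compares the two proofs and records a consequence of the new one. Section III treats the discrete-time theorem of Ref. 2 and is independent of the rest.

## II. SPURIOUS MEMORIES IN FINITE SYSTEMS

The substance of Theorem 1 beyond Earnshaw's argument is that every kernel violating (4) creates a spurious memory. The proof in Ref. 2 has five steps:

1. Spread a measure uniformly over a sphere of radius $\sqrt d$, where $L_\alpha(d)>0$.
2. Differentiate the surface integral to obtain $\Delta V(0)>0$.
3. Extend this inequality to a ball by continuity.
4. Apply the maximum principle to each smaller concentric ball, to see that the maximum occurs only on its boundary.
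5. Use rotational symmetry to conclude that the origin is a strict minimum.

We use instead the points $\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_N$, where $e_1,\dots,e_N$ is the standard basis. The potential is a finite sum. At the origin its gradient is zero and its Hessian is $8L_\alpha(d)I$, and this is the whole argument.

For sufficiency, the idea is the same as in Ref. 2, but the citation of the maximum principle is replaced by a few lines of calculus. Both directions then come from the single formula (A1): necessity by summing it over the axes, and sufficiency by taking its trace.

The finite configuration also gives more. The counterexample of Ref. 2 stores a continuum of memories. Without a further approximation argument, it does not show that (4) is necessary for the finite systems used in practice. The proof in the Appendix yields the following statement directly.

**Corollary.** *A rule of the form (3) satisfies (iii) for all $\mu\in M$ as soon as it does so for every set of $2N$ unit memories of a common type. If $L_\alpha(d)>0$, one such set has a spurious minimum with positive definite Hessian, which is therefore an exponentially attracting equilibrium of (1).*

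For example, $f(d)=-d^{-m}$ with $m>0$ has $L(d)=m(N/2-1-m)d^{-m-1}$. For $m\ge N/2-1$ there are never spurious memories. For smaller $m$, the points $\pm e_1,\dots,\pm e_N$ already create one.

## III. DISCRETE TIME RECALL ON THE HYPERCUBE

Let $h(x,y)$ be the number of coordinates in which $x,y\in\{-1,1\}^N$ differ. Store $u^{(1)},\dots,u^{(K)}$ with $h(u^{(i)},u^{(j)})\ge\delta$ for $i\ne j$; in the notation of Ref. 2, $\delta=N\rho$. Up to a positive factor, the kernel $-d^{-m}$, $m>0$, gives

$$V(x)=-\sum_{j=1}^K h(x,u^{(j)})^{-m}, \tag{5}$$

with $V=-\infty$ at the memories. At each step a coordinate is drawn independently from a fixed distribution that gives every coordinate positive probability. It is flipped if this strictly lowers $V$.

**Theorem 2.** *Let $\delta>2$, $0<\theta\le\frac12$, and*

$$K-1<\left[\frac{(1-\theta)\delta-1}{\theta\delta}\right]^m. \tag{6}$$

*If $h(x(0),u^{(i)})\le\theta\delta$, then (a) every flip brings the state closer to $u^{(i)}$, and (b) with probability 1 the state reaches $u^{(i)}$ in finite time, after exactly $h(x(0),u^{(i)})$ flips, and stays there.*

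For comparison, Theorem 2 of Ref. 2 assumes, with $a=2/\delta$,

$$K-1\le\left[\frac{1-\theta}{\theta}\right]^m\frac{1-(1+a)^{-m}}{(1-a)^{-m}-1}. \tag{7}$$

This implies (6). Indeed, $(1+a)^{-m}>(1-a)^m$, so the last fraction is less than $(1-a)^m$. Moreover, $(1-\theta)(1-a)\le1-\theta-1/\delta$.

The cases $\theta=0$ and $\delta\le2$, omitted above, are trivial. Either $\theta\delta<1$, so that $x(0)=u^{(i)}$, or $\delta=2$ and (7) forces $K=1$.

## APPENDIX

*Proof of Theorem 1.* Assume (i) and (ii). For a point mass, (i) reads $f(gx,gy,\alpha)=f(x,y,\alpha)$. Choose $g$ with $gy=0$ and $gx=\|x-y\|e_1$. This gives (3) with $f_\alpha(d)=f(\sqrt d\,e_1,0,\alpha)$, which is twice continuously differentiable for $d>0$. Conversely, (3) implies (ii), and it implies (i) because isometries preserve distances.

It remains to show that, given (3), (iii) is equivalent to (4). Write $v=x-y$ and $d=\|v\|^2>0$. By the chain rule, the Hessian of $f_\alpha(\|x-y\|^2)$ with respect to $x$ is

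$$2f_\alpha'(d)\,I+4f_\alpha''(d)\,vv^{T}. \tag{A1}$$

*(iii) implies (4).* Fix $\alpha$ and $d>0$. Place a unit memory of type $\alpha$ at each of the $2N$ points $\pm\sqrt d\,e_k$. Then $0\in D$, and $V$ is even, so $\nabla V(0)=0$. Summing (A1) over these points and using $\sum_k e_ke_k^T=I$, we find that the Hessian of $V$ at $0$ is

$$\bigl[4Nf_\alpha'(d)+8d\,f_\alpha''(d)\bigr]I=8L_\alpha(d)\,I. \tag{A2}$$

If $L_\alpha(d)>0$, the origin is a strict local minimum, contrary to (iii).

*(4) implies (iii).* The trace of (A1) is $4L_\alpha(d)$, so on $D$,

$$\Delta V(x)=4\int L_\alpha(\|x-y\|^2)\,\mu(dy,d\alpha)\le0. \tag{A3}$$

Suppose that $x_0\in D$ is a strict local minimum. Take a closed ball $B\subset D$ centered at $x_0$, with $V>V(x_0)$ on $\partial B$. Since $\partial B$ is compact, for small $\epsilon>0$ the function $W(x)=V(x)-\epsilon\|x-x_0\|^2$ still exceeds $W(x_0)$ on $\partial B$. Hence $W$ attains its minimum over $B$ at an interior point. There each $\partial^2W/\partial x_k^2$ is nonnegative, whereas $\Delta W=\Delta V-2N\epsilon<0$. This is a contradiction. □

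*Proof of Remarks (1)–(3).* For (1), the inequality (A3) is strict, while $\Delta V\ge0$ at any local minimum. For (2), apply the theorem to the kernels $-f_\alpha$. For (3), apply (A2) to the $2N$ memories and to their negatives, which forces $L_\alpha(d)=0$. Conversely, if every $L_\alpha$ vanishes, then (A3) holds for signed $\mu$, and the argument after it is unchanged. □

*Proof of the Corollary.* The derivation of (4) used only $2N$ unit memories of one type, and (4) implies (iii) for all $\mu$. By (A2), the linearization of (1) at the origin is $\dot x=-8L_\alpha(d)x$. □

*Proof of Theorem 2.* Let $x,y$ be neighbors with $h(x,u^{(i)})=r\le\theta\delta$ and $h(y,u^{(i)})=r+1$. We claim that $V(x)<V(y)$. For $j\ne i$, the triangle inequality gives

$$s_j\doteq h(y,u^{(j)})\ge(1-\theta)\delta-1>0.$$

Thus $V(y)$ is finite, which settles the case $r=0$. For $r\ge1$, (6) gives

$$Q\doteq\sum_{j\ne i}s_j^{-m}<(\theta\delta)^{-m}\le r^{-m}\doteq P.$$

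In particular, each $s_j$ exceeds $r$, so $h(x,u^{(j)})\le s_j+1\le(1+1/r)s_j$. With $q=(1+1/r)^{-m}<1$, it follows that

$$-V(x)\ \ge\ P+qQ\ >\ qP+Q\ =\ -V(y),$$

as claimed.

Therefore, at any state within distance $\theta\delta$ of $u^{(i)}$, the drawn coordinate is flipped exactly when it disagrees with $u^{(i)}$. This proves (a). With probability 1 every coordinate is eventually drawn, which proves (b). □

---

¹J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).

²A. Dembo and O. Zeitouni, "General potential surfaces and neural networks," Phys. Rev. A **37**, 2134 (1988).

³A. Dembo and O. Zeitouni, "High density associative memories," in *Neural Information Processing Systems* (1987), pp. 211–218.

⁴C. M. Bachmann, L. N. Cooper, A. Dembo, and O. Zeitouni, Proc. Natl. Acad. Sci. U.S.A. **84**, 7529 (1987).

⁵S. Earnshaw, Trans. Cambridge Philos. Soc. **7**, 97 (1842).

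⁶R. Panigrahy, S. Sachdeva, and Q. Zhang, "Convergence results for neural networks via electrodynamics," arXiv:1702.00458.

⁷L. C. Evans, *Partial Differential Equations*, 2nd ed. (American Mathematical Society, Providence, 2010), Secs. 2.5 and 6.4.

⁸C. Bachoc, P. Moustrou, F. Vallentin, and M. C. Zimmermann, "Polarization of lattices: Stable cold spots and spherical designs," arXiv:2502.08819.

⁹H. Edelsbrunner, B. T. Fasy, and G. Rote, Discrete Comput. Geom. **49**, 797 (2013).
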